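# On the Limits of Maximum Elastic Scheduling in Heterogeneous Fat Trees with Shortest-Path Routing

Claude

*Autonomous unpublished manuscript*

**Abstract** A tenant of a data center network (DCN) can grow without moving its virtual machines (VMs) only up to the maximum admissible load (MAL). Lu, Wu, Zheng and Fang compute the MAL of a tree under the hose model by aggregating capacities toward a root, and they extend the method to fat trees. This paper asks how well any efficient method can do on a three-layer fat tree with $n$ physical machines, arbitrary capacities and shortest-path routing. If the scheduler selects $r$ paths per pair of edge switches and fixes their split ratios, aggregation at the best root is within $O(n^{1/3}\sqrt{r\log n})$ of the MAL, and a ratio of $n^{1/3-\varepsilon}$ is NP-hard. If the split ratios may follow the traffic, the same method is within $O(rn^{1/2})$. In that case, once $r$ exceeds a constant depending on $\varepsilon$, no polynomial-time algorithm achieves $n^{1/2-\varepsilon}$ unless NP ⊆ BPP. The upper and lower exponents match when $r=n^{o(1)}$. If an arbitrary routing rule is imposed, the exponent is $2/3$ unless P = NP. With fixed split ratios chosen by the scheduler and $r\ge2$, the exact problem is complete for the existential theory of the reals.

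**Keywords** data center network, elasticity, fat tree, hose model, hardness of approximation

## 1 Introduction

Cloud workloads often grow after they have been placed, and moving VMs is costly. Maximum elastic scheduling, studied by Lu et al. [1], places the load on physical machines (PMs) so that it can grow uniformly by the largest factor. Traffic follows the hose model [2], which bounds only the total that each PM sends and receives. The problem amounts to finding the MAL.

Lu et al. solve it on heterogeneous trees in linear time. They also state that their method is optimal on fat trees with a fixed flow schedule [1, Theorems 6 and 7], and they suggest multi-protocol label switching (MPLS) as future work. We show that optimality does not carry over to fat trees. With few shortest paths per pair, however, their aggregation idea attains the best approximation exponent possible under standard complexity assumptions.

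### 1.1 Motivational Example

Take the fat tree with $2k$-port switches and set every capacity to 1. Splitting traffic evenly over all shortest paths lets us fill all $2k^3$ PMs. The value computed at a switch in [1] has one term per incident link, each at most that link's capacity, so it is at most $2k$. With four ports, the MAL is 16 and the computed value is at most 4.

Heterogeneous links cause a second difficulty. Suppose that every two of three pods share a usable core switch, but no core switch is usable by all three. All three pods can then hold VMs, although no single root serves them. In a tree, pairwise compatibility forces a common root. In a fat tree it can encode an arbitrary graph.

### 1.2 Our Contributions

The table gives our approximation bounds for shortest-path routing with at most $r$ paths per pair of edge switches, or with an imposed rule. Here $\varepsilon>0$ is any constant, and all upper bounds take linear time.

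| Flow schedule | Achievable ratio | Unachievable ratio | Assumption |
|---|---|---|---|
| Chosen, static splits | $O(n^{1/3}\sqrt{r\log n})$ | $n^{1/3-\varepsilon}$, any $r$ | P ≠ NP |
| Chosen, adaptive splits | $O(rn^{1/2})$ | $n^{1/2-\varepsilon}$, $r\ge r(\varepsilon)$ | NP ⊄ BPP |
| Imposed | $O(n^{2/3})$ | $n^{2/3-\varepsilon}$ | P ≠ NP |

- Our main result is the $n^{1/2-\varepsilon}$ lower bound. It arranges the usable links in randomly split finite geometries, so that placements with full pairwise connectivity still fail through congestion.
- We prove that bottom-up aggregation matches the first two lower exponents when $r=n^{o(1)}$. This answers the MPLS question for few shortest paths in fat trees.
- For imposed rules, hardness holds for a plain destination-based rule with capacities 0 and 1. It also holds with all capacities equal if the rule is part of the input.
- For chosen static splits with $r\ge2$, deciding the MAL is ∃ℝ-complete, and optimal loads need not be expressible by radicals.

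Section 2 gives the model and the upper bounds. Sections 3 and 4 prove the lower bounds, and Section 5 treats exact solutions. Section 6 reviews related work, and Section 7 concludes.

## 2 Maximum Elastic Scheduling with One Root

### 2.1 Model

The fat tree [3] has $2k$ pods. Each pod has $k$ edge switches, completely joined to $k$ aggregation switches. Each edge switch has $k$ PMs, so $n=2k^3$. For $0\le a,b<k$, core switch $(a,b)$ is linked to aggregation switch $a$ of every pod. The aggregation and core switches with index $a$ form *column* $a$.

A shortest path between two edge switches uses one column and is determined by its *top switch*. This is an aggregation switch for a pair in one pod and a core switch otherwise.

PM $i$ has capacity $N_i$. The links of the three layers have capacities $L_i$, $L_{e,a}$ and $L_{p,c}$ in each direction, where $e$ is an edge switch, $p$ a pod and $c$ a core switch. Capacity 0 represents a failed or fully reserved resource.

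A *placement* assigns real loads $0\le x_i\le N_i$. In a *hose matrix*, PM $i$ sends at most $x_i$ and receives at most $x_i$. A placement is *admissible* if every hose matrix can be carried, and the MAL is the largest admissible total. Admissible placements can be scaled down, so the largest growth factor for a request of size $N$ is MAL$/N$.

Write $x_e$, $x(p)$ and $X$ for the load of an edge switch, a pod and the network. The traffic between distinct edge switches ranges over exactly the matrices with row and column sums at most $x_e$. We consider three kinds of flow schedule.

- **Static.** The scheduler chooses at most $r$ shortest paths and their split ratios for every ordered pair of edge switches.
- **Adaptive.** The scheduler chooses the paths, and the split ratios may depend on the hose matrix.
- **Imposed.** The shortest paths and their split ratios are given.

An algorithm has *ratio* $\rho$ if it returns a value between MAL$/\rho$ and MAL.

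### 2.2 A Best-Root Solution

We apply the simple solution of [1] to the tree below every node.

**Algorithm 1. Best Root**

1. At each edge switch, compute $V_e=\sum_{i\text{ under }e}\min\{N_i,L_i\}$.
2. At each aggregation switch, compute $V_{p,a}=\sum_{e\in p}u_{e,a}$, where $u_{e,a}=\min\{V_e,L_{e,a}\}$.
3. At each core switch $c=(a,b)$, compute $V_c=\sum_p\min\{V_{p,a},L_{p,c}\}$.
4. Let $H$ be the largest of all $N_i$, $V_e$, $V_{p,a}$ and $V_c$. From a node attaining it, distribute load $H$ downward in proportion to the summands. Route all traffic in the tree below that node.

The running time is $O(n)$. The load below each tree link is at most its capacity, so the placement is admissible with one shortest path per pair.

### 2.3 Properties

Fix an optimal placement. If a PM holds more than $X/2$, then $X\le2H$ and both theorems below hold. Otherwise every PM can send its whole load to other PMs, so $x_i\le L_i$. We may therefore assume
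$$x_e\le V_e\le H\quad\text{for all }e.\tag{1}$$
Let $x_{(1)}\ge\dots\ge x_{(2k^2)}$ be the sorted loads of the edge switches.

**Theorem 1.** *For static schedules with $r$ paths, $\mathrm{MAL}\le k\sqrt{7r(1+\ln 2k^2)}\,H$.*

*Proof.* Suppose $e$ sends $\min\{x_e,x_{e'}\}$ to $e'$, and let $g_{ee'}(s)$ be the part routed through top switch $s$. If $s$ is in column $a$, then $g_{ee'}(s)\le\min\{u_{e,a},u_{e',a}\}$. For an aggregation switch this gives $\sum_{e,e'}g_{ee'}(s)^2\le H^2$.

Now fix a core switch $c$ in column $a$, and a pod $p$. Any matching from switches in $p$ to switches outside $p$, with the above demands, is a hose matrix. Its total $g$-weight at $c$ is therefore at most $\min\{L_{p,c},V_{p,a}\}$. By duality for weighted bipartite matching, there are nonnegative numbers with
$$g_{ee'}(c)\le y_e+w_{p,e'}\qquad(e\in p,\ e'\notin p)$$
whose sum is at most this minimum. Summed over all pods, these numbers total at most $V_c\le H$. The traffic entering each pod $p'$ likewise gives $g_{ee'}(c)\le y'_{e'}+w'_{p',e}$, again with total at most $H$.

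For nonnegative $g,w,w'$ we have $g^2\le(g-w)_+(g-w')_+ +gw+gw'$. Hence, for $e\in p$ and $e'\in p'$,
$$g_{ee'}(c)^2\le y_ey'_{e'}+u_{e,a}w_{p,e'}+u_{e',a}w'_{p',e}.$$
Each of the three terms sums to at most $H^2$, because $\sum_{e\in p}u_{e,a}\le H$.

There are $2k^2$ aggregation switches and $k^2$ core switches, so $\sum_s\sum_{e,e'}g_{ee'}(s)^2\le5k^2H^2$. Each pair uses at most $r$ paths, so $\sum_sg_{ee'}(s)^2\ge\min\{x_e,x_{e'}\}^2/r$. Adding the diagonal terms by (1),
$$\sum_j j\,x_{(j)}^2\le\sum_{e,e'}\min\{x_e,x_{e'}\}^2\le7rk^2H^2.$$
The theorem follows from $X^2\le(\sum_j1/j)(\sum_jj\,x_{(j)}^2)$. □

**Theorem 2.** *For adaptive schedules with $r$ paths, $\mathrm{MAL}\le5rk^{3/2}H$.*

*Proof.* Fix $j$ with $\theta=x_{(j)}>0$, and let $S$ consist of the $j$ most loaded edge switches. Any two members of $S$ can exchange $\theta$ over $r$ paths. They are therefore joined by a shortest path of *wide* links, meaning links of capacity at least $\theta/r$.

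Put $d=rH/\theta\ge1$. An aggregation switch has wide links to at most $d$ members of $S$, since each contributes at least $\theta/r$ to its value. For the same reason, a core switch has wide downward paths to $S$ in at most $d$ pods, and so to at most $d^2$ members. Thus
$$j(j-1)\le2k^2d^2+k^2d^4\le3k^2d^4.$$
It follows that $j\le3kd^2$, that is, $x_{(j)}\le rH\sqrt{3k/j}$. Summing over $j\le2k^2$ gives $X\le2\sqrt6\,rk^{3/2}H$. □

A placement under a single edge switch is admissible under every schedule. By (1) and the case preceding it, the best PM or edge switch therefore gives ratio $2k^2=O(n^{2/3})$ in all three settings.

## 3 Lower Bounds for Fixed Flow Schedules

Let $\omega(G)$ be the clique number of $G$. We use Zuckerman's theorem [4]: for every $\delta>0$, it is NP-hard to distinguish $\nu$-vertex graphs with $\omega\ge\nu^{1-\delta}$ from those with $\omega\le\nu^\delta$.

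In all constructions, unspecified capacities are 0. A *unit PM* has $N_i=L_i=1$.

**Theorem 3.** *For static or adaptive schedules and any $r\ge1$, ratio $n^{1/3-\varepsilon}$ is NP-hard, even with capacities in $\{0,1\}$.*

*Proof.* Let $G$ have vertices $0,\dots,k-1$. Give each pod $p<k$ one unit PM, and set all $L_{e,a}=1$. For each edge $pp'$ with $p<p'$, give core switch $(p,p')$ unit links to pods $p$ and $p'$.

The loaded pods must form a clique. Conversely, a clique can be filled using one path per pair. Hence MAL $=\omega(G)$, and $k=\Theta(n^{1/3})$. □

**Theorem 4.** *For imposed schedules, ratio $n^{2/3-\varepsilon}$ is NP-hard in each of these cases.*

*(a) Capacities are in $\{0,1\}$. Traffic for edge switch $j$ of pod $p$ always uses column $j$ and, between pods, core switch $(j,\,p\bmod k)$.*

*(b) All capacities are 1, and the schedule is part of the input.*

*Proof.* (a) Let $G$ have vertices $0,\dots,k-1$, and write $v\simeq v'$ if $v,v'$ are equal or adjacent. Give each edge switch $(p,j)$ with $p<k$ one unit PM. Its link to column $a$ has capacity 1 if $a\simeq j$. The link from pod $p$ to core switch $(a,b)$ has capacity 1 if $b\simeq p$.

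If $(p,j)$ and $(p',j')$ are both loaded, their route forces $p\simeq p'$ and $j\simeq j'$. Hence MAL $\le\omega^2$.

Conversely, fill $C\times C$ for a clique $C$. All links used have capacity 1. A link at an edge switch carries only that switch's traffic, and a core link carries traffic for only one loaded switch. Hence MAL $=\omega^2$.

(b) Pad $G$ with isolated vertices and identify its vertices with the $2k^2$ edge switches. Adjacent pairs split evenly over all shortest paths. Other pairs use column 0 and, between pods, core switch $(0,0)$. Filling a clique gives MAL $\ge k\omega$.

Given an admissible placement, build a hose matrix greedily. For each nonadjacent pair in turn, exchange the smaller residual load in both directions and subtract it from both loads.

Process the pairs in different pods first. This removes at most $2k$ load, since each pod sends this traffic on one link. At most $\omega$ pods then retain load. The pairs inside those pods remove at most 1 per edge switch, hence at most $k\omega$ in total. The remaining load lies on a clique and is at most $k\omega$. Thus $k\omega\le\mathrm{MAL}\le4k\omega$. □

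One imposed rule is easy. Under even splitting over all shortest paths, the link constraints above the edge layer are
$$\min\{x_e,X-x_e\}\le k\min_aL_{e,a},\qquad \min\{x(p),X-x(p)\}\le k^2\min_cL_{p,c}.$$
These are the constraints of a tree, so the tree algorithm of [1] solves this case exactly.

## 4 Lower Bound for Adaptive Flow Schedules

Pairwise connectivity alone cannot improve the exponent of Theorem 3. If $K$ edge switches are pairwise connected, one of the $3k^2$ top switches reaches $\Omega(K/k)$ of them. We therefore make such easily found sets fail through congestion, while a hidden large set avoids congestion by choosing among a few paths.

### 4.1 Construction

Fix $0<\varepsilon<1/4$ and put $r=2\lceil11/\varepsilon\rceil$. Let $G$ be a non-complete graph on $\nu$ vertices with either $\omega\ge\nu^{1-\varepsilon/10}$ (the *yes case*) or $\omega\le\sqrt\nu$ (the *no case*). Asymptotics refer to $\nu\to\infty$. Set
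$$m=\nu^{2r+3},\qquad t=\lceil17(2r+3)/\varepsilon\rceil,$$
and choose a prime $q\in[\nu^t,2\nu^t]$. Then $m^{17}\le q^\varepsilon$. Let $J=\lfloor q^{2-\varepsilon}\rfloor$ and $k=4rq^2$. Thus $n=\Theta(q^6)$ is polynomial in $\nu$.

*Split-line systems.* Take at most $q^4$ items and at most $r$ disjoint copies of the affine plane $\mathbb F_q^2$. Each item occupies one point in each copy. Make the following choices uniformly and independently.

- Each item receives a *label* consisting of $10t$ random vertices of $G$.
- Each line $\ell$ receives a non-edge $\{v,v'\}$ of $G$. It yields two *hubs*, $(\ell,v)$ and $(\ell,v')$.

An item is *joined* to $(\ell,v)$ if it lies on $\ell$ and its label omits $v$. If the labels of two items together contain the non-edge of $\ell$, they share neither hub of $\ell$. There are at most $2r(q^2+q)\le k$ hubs.

*The network.* Select $q^2$ pods and $J$ edge switches in each, and give each selected switch one unit PM. We use two independent systems.

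1. In the *lower system*, the items are the selected edge switches. There are $r$ copies, and all points are chosen uniformly and independently. Identify the hubs with distinct columns, and set $L_{e,a}=1$ when $e$ is joined to $a$.
2. In the *upper system*, the items are the selected pods. They occupy distinct points of one copy. Identify the hubs with distinct indices $b$, and set $L_{p,(a,b)}=1$ for all $a$ when $p$ is joined to $b$.

Two pods lie on exactly one common line. Consequently, **one pod can send at most two units to another through any one column.**

### 4.2 Properties

For a probability distribution $\mu$ on items, the *mass* of a point or line is the probability of the items on it.

**Lemma 1.** *In the no case, for any fixed assignment of points, a split-line system has the following properties with probability $1-o(1)$, simultaneously for all $\mu$.*

*(a) If all points have mass at most $m^{-9}$, there is a set $B$ of at most $m^5$ lines such that, with probability at least $m^{-2}$, two independent samples are distinct and share no hub of a line outside $B$.*

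*(b) If every two distinct items in the support of $\mu$ share a hub, some point has mass at least $1/(m^4q)$.*

*Proof.* A label lies inside a given clique with probability at most $\nu^{-5t}\le32/q^5$. The probability that some clique contains the labels of $\nu$ items is therefore at most $2^\nu(32/q)^\nu=o(1)$. Fix labels for which this does not happen.

Call two items *conflicting* if their labels together contain a non-edge. Every $\nu$ items include a conflicting pair. By double counting, every $m$ items include at least $\binom m2/\binom\nu2\ge m^2/\nu^2$ such pairs.

Let $T$ be a set of $m$ items that occupy distinct points in every copy. A line is *private* to a pair if that pair are the only members of $T$ on it. A conflicting pair is *cut* if each of its private lines receives a non-edge contained in the union of its two labels.

A pair has at most $r$ private lines, so a conflicting pair is cut with probability at least $\nu^{-2r}$. Different pairs have different private lines, so these events are independent. The probability that some such $T$ has no cut pair is at most
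$$q^{4m}\exp(-m^2\nu^{-2r-2})=(q^4e^{-\nu})^m=o(1).$$
Assume from now on that every such $T$ has a cut pair.

(a) Let $B$ consist of the lines of mass at least $m^{-4}$. Two lines meet in at most one point. If one copy contained $2m^4$ lines of $B$, their union would have mass at least $2-\binom{2m^4}{2}m^{-9}>1$. Hence $|B|\le2rm^4\le m^5$.

Draw $m$ independent samples. Two of them share a point with probability at most $rm^2m^{-9}$. A line outside $B$, determined by two samples at distinct points, contains a third sample with probability at most $rm^3m^{-4}$. With probability at least $1/2$, neither event occurs.

In that case the samples contain a cut pair. Every line outside $B$ through this pair is private to it, so the pair shares no hub of such a line. By symmetry, the first two samples have the required property with probability at least $1/(2\binom m2)\ge m^{-2}$.

(b) Suppose all points have mass below $1/(m^4q)$, which is at most $m^{-9}$. Then all lines have mass below $m^{-4}$, so the set $B$ above is empty. By (a), two distinct items of the support share no hub. □

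**Lemma 2.** *In the no case, with probability $1-o(1)$, the adaptive MAL is at most $q^{1+\varepsilon}$, even if all shortest paths may be used.*

*Proof.* Assume Lemma 1 for both systems. Assume also that no point holds $m$ switches of the same pod. This fails with probability at most $rq^4(J/q^2)^m=o(1)$.

Fix an admissible placement. Any two loaded pods share an upper hub. Lemma 1(b), applied to the uniform distribution on them, shows that at most $m^4q$ pods are loaded.

Any two loaded switches share a lower hub. For a loaded pod $p$, the distribution $x_e/x(p)$ gives each point mass at most $m/x(p)$. Lemma 1(b) therefore gives $x(p)\le m^5q$.

Suppose that $2m^2$ pods each have load at least $m^{12}$. Let $\mu$ pick one of these pods uniformly and then pick a switch in proportion to its load. Then $\mu(e)\le x_e/m^{12}$, and all points have mass at most $m^{-11}$. In particular,
$$D_{ee'}=m^{12}\mu(e)\mu(e')\qquad(e\ne e')$$
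is a hose matrix.

Take $B$ from Lemma 1(a). Two samples lie in the same pod with probability $1/(2m^2)$. At least $m^{12}/(2m^2)=m^{10}/2$ units must therefore pass between different pods through the at most $2m^5$ columns belonging to $B$. These columns can carry at most $(2m^2)^2\cdot2m^5\cdot2=16m^9$ units between the chosen pods, a contradiction.

Hence $X\le2m^2\cdot m^5q+m^{12}\cdot m^4q\le m^{17}q\le q^{1+\varepsilon}$. □

**Lemma 3.** *In the yes case, with probability $1-o(1)$, the adaptive MAL with $r$ paths is at least $q^{4-3\varepsilon}/(24r)$.*

*Proof.* Fix a maximum clique $C$, and call an item *good* if its label lies in $C$. Items are good independently, each with probability at least $\nu^{-\varepsilon t}\ge q^{-\varepsilon}$. By Chernoff's bound, the set $S$ of good switches in good pods has size at least $q^{4-3\varepsilon}/8$ with probability $1-o(1)$.

Every line $\ell$ has a hub $(\ell,v)$ with $v\notin C$. Fix one and call it *safe*. It is joined to every good item on $\ell$.

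*Paths.* For each unordered pair of selected switches, take the line through their points in each copy. If the points coincide, take an independent random line through that point. These $r$ *candidate lines* are uniform in their copies. They are independent across copies and across disjoint pairs.

For a pair in $S$, each candidate gives a path of unit links. The column is the candidate's safe hub. If the pods differ, the second index of the core switch is the safe hub of the line through the two pods.

*Expansion.* With probability $1-o(1)$, the following holds.

> (E) For any $s$ disjoint pairs, where $1\le s\le J$, and any set $B$ of at most $s$ lines, some pair has more than $r/2$ candidates outside $B$.

It suffices to consider $|B|=s$. A given pair has at least $r/2$ candidates in $B$ with probability at most $2^r(J/q^2)^{r/2}\le2^rq^{-11}$. There are at most $q^{8s}$ choices of pairs and $(2rq^2)^s$ choices of $B$. Thus (E) fails with probability at most $\sum_{s\ge1}(2r2^r/q)^s=o(1)$.

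*Routing a matching.* Let $M$ be a set of disjoint pairs in $S$, each with demand $1/r$ in both directions. Each pod considers the at most $J$ pairs that have an endpoint in it, and repeats the following step until none remain.

Let $B$ be the lines that are candidates of at least $r$ remaining pairs. Then $|B|$ is at most the number of remaining pairs. By (E), some pair has more than $r/2$ candidates outside $B$. The pod *approves* these candidates for that pair and removes the pair.

When a pod first approves a line, fewer than $r$ remaining pairs have it as a candidate. So each pod approves each line fewer than $r$ times. The pods of a pair each approve a majority of its candidates, and hence approve a common one. Route the pair on the corresponding path. Each pod then has fewer than $r$ pairs in any column, so no link carries more than 1 in either direction.

*Routing all hose matrices.* Put load $1/(3r)$ on every switch of $S$. Every hose matrix is a convex combination of partial permutations with demands $1/(3r)$. The paths and cycles of a partial permutation split into three matchings, so it is the average of three matching demands of size $1/r$. The matrices routable on our paths form a convex set. The placement is therefore admissible. □

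**Theorem 5.** *Let $0<\varepsilon<1/4$. For adaptive schedules with any path budget of at least $2\lceil11/\varepsilon\rceil$, including an unlimited one, no polynomial-time algorithm has ratio $n^{1/2-\varepsilon}$ unless NP ⊆ BPP. This holds with capacities in $\{0,1\}$.*

*Proof.* By Lemmas 2 and 3, with probability $1-o(1)$ the two cases are separated by a factor of $q^{3-4\varepsilon}/(24r)$. For large $\nu$ this exceeds $n^{1/2-\varepsilon}=\Theta(q^{3-6\varepsilon})$. Distinguishing the cases is NP-hard [4]. □

## 5 Exact Scheduling with Static Splits

The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of polynomial systems. It contains NP. We use the ∃ℝ-complete problem ETR-INV [5, Theorem 7]: decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$.

### 5.1 Construction

Consider systems over $[0,1]$ with two kinds of constraints. The first kind is an equation $\sum\pm\xi=\kappa$ with at most three terms and $\kappa\in\{0,\frac14,\frac12,1\}$. The second is an inequality $\alpha\beta\le\gamma$. The equation $\alpha\beta=\gamma$ is expressed by
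$$\alpha+\alpha'=1,\quad\gamma+\gamma'-\beta=0,\quad\alpha\beta\le\gamma,\quad\alpha'\beta\le\gamma'.$$
Halving the variables of ETR-INV, and enforcing $\xi\ge1/4$ with slack variables, gives such a system.

Replace each occurrence in an inequality, and each repeated occurrence within an equation, by a fresh copy $\xi'$ with $\xi'-\xi=0$. Now each variable occurs at most once in the inequalities, and no equation contains two variables that do.

We build the network in one pod. A *leaf* is an edge switch with one usable PM, whose link has capacity 8.

*Guards.* To impose $x(S)\le d$ on a set $S$ of leaves, where $0\le d\le7$, add a *guard* leaf with PM capacity 8. Add an aggregation switch with capacity $d$ to the guard and 8 to each member of $S$.

*Variables.* Let $o_\xi=2$ if $\xi$ is the factor $\beta$ of an inequality, and $o_\xi=1$ otherwise. Create leaves $\xi^+$ and $\xi^-$ with PM capacities $o_\xi+1$ and 2. Add a guard for $x(\xi^+)+x(\xi^-)\le o_\xi+2$. The intended loads are
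$$x(\xi^+)=o_\xi+\xi,\qquad x(\xi^-)=2-\xi.\tag{2}$$

*Equations.* For $\sum_{P}\xi-\sum_{Q}\xi=\kappa$, add a guard for
$$\sum_Px(\xi^+)+\sum_Qx(\xi^-)\le\kappa+\sum_Po_\xi+2|Q|.$$
Add a second guard with $P,Q$ exchanged and $\kappa$ negated.

*Products.* For $\alpha\beta\le\gamma$, write $z=\beta^+$, $u=\alpha^+$ and $w=\gamma^-$. Add an aggregation switch $A$ with capacity 1 to $z$ and 8 to $u$. Add another, $A'$, with capacity 2 to $z$ and 8 to each of $u$ and $w$.

Call the guard–member pairs and the pairs $\{z,u\}$ and $\{z,w\}$ *tied*. Give every other pair of leaves its own aggregation switch, with capacity 8 to both. A tied pair shares only switches of its own gadget. Choose $k$ large enough to hold all the switches.

### 5.2 Properties

**Theorem 6.** *For static schedules with $r\ge2$, deciding whether $\mathrm{MAL}\ge T$ is ∃ℝ-complete, even with one usable pod and integer capacities at most 32. In one such instance, every maximum placement has a load that is not expressible by radicals.*

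*Proof.* For membership, guess the loads and split ratios, with 0/1 variables marking the paths used. By LP duality, a directed link of capacity $L$ carries all hose matrices exactly when there are $y,y'\ge0$ with two properties. First, $y_i+y'_j$ is at least the fraction of $i$-to-$j$ traffic on the link. Second, $\sum_ix_i(y_i+y'_i)\le L$. These are polynomial constraints.

For hardness, let $T$ be 8 times the number of guards plus $\sum_\xi(o_\xi+2)$. A guard with load $g$ enforces exactly $\min\{g,x(S)\}\le d$.

If the leaves of a variable exceed $o_\xi+2$ in total, they gain at most 1, while their guard loses at least 4. Hence $X\le T$. Equality requires all guards to be full and (2) to hold with every $\xi\in[0,1]$. The equation guards then express precisely the linear equations.

In a product gadget, the loads of $z,u,w$ are $2+\beta$, $1+\alpha$ and $2-\gamma$. Let $\theta$ be the fraction of $z$-to-$u$ traffic sent through $A'$. The link from $z$ to $A$ requires $\theta\ge\alpha/(1+\alpha)$. Now let $z$ send $2-\gamma$ to $w$ and as much as possible to $u$. The link to $A'$ requires $\theta\min\{1+\alpha,\beta+\gamma\}\le\gamma$. Together these give $\alpha\le\gamma$ or $\alpha\beta\le\gamma$, and either implies $\alpha\beta\le\gamma$.

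Conversely, suppose $\alpha\beta\le\gamma$, and use $\theta=\alpha/(1+\alpha)$ in both directions. The link between $z$ and $A$ carries at most 1. The link between $z$ and $A'$ carries at most
$$\theta(2+\beta)+(1-\theta)(2-\gamma)=2+\frac{\alpha\beta-\gamma}{1+\alpha}\le2.$$
Untied pairs use their own switches. Links of capacity 8 cannot overflow, since no leaf has load above 8. At most two paths per pair are used.

Thus admissible placements of total $T$ correspond exactly to solutions of the system. Multiplying all capacities by 4 makes them integers at most 32.

Finally, encode $s^4+s^5=1$, which has one solution in $[0,1]$. Its reciprocal is a root of $z^5-z-1$, whose Galois group is $S_5$. By (2), the load of $s^+$ is not expressible by radicals. □

The last statement is unconditional. No procedure built from minima, arithmetic, radicals and vertex solutions of rational linear programs always produces an optimal placement.

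## 6 Related Work

The closest work is [1], from which we take the MAL and the aggregation step. Rost et al. [6] embed star-shaped virtual clusters optimally in arbitrary networks and discuss the complexity of hose embeddings. We know of no published approximation bounds for the MAL of heterogeneous fat trees.

For given hose bounds, Erlebach and Rüegg [7] compute optimal static multipath reservations in polynomial time. Theorem 6 shows what changes when the bounds become variables. For traffic-dependent routing in general graphs, Chekuri et al. [8] prove coNP-hardness of robust network design. Al-Najjar et al. [9] prove nearly logarithmic inapproximability for general demand polytopes under the exponential time hypothesis. Those problems have prescribed demand sets and unrestricted paths.

Theorem 1 is in the spirit of the oblivious routing lower bounds of Borodin and Hopcroft [10], and of Yuan et al. [11] for uniform fat trees. Our adaptive schedules are known as semi-oblivious routing, where Zuzic et al. [12] showed the power of a few random paths.

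Section 4 borrows three techniques. The labels are the randomized graph products of Berman and Schnitger [13]. Randomly splitting the lines of a finite geometry is familiar from Ramsey constructions such as that of Dudek and Rödl [14]. Approval by intersecting majorities follows Upfal and Wigderson [15].

## 7 Conclusions

This paper determined how far maximum elastic scheduling can be improved on three-layer fat trees with shortest-path routing, under standard complexity assumptions. The approximation exponent is $1/3$ for static splits over $n^{o(1)}$ chosen paths. It is $1/2$ for adaptive splits when the number of paths is $n^{o(1)}$ and tends to infinity, and it is $2/3$ for arbitrary imposed rules. Linear-time aggregation attains all three.

We have not determined the exponents for an unlimited number of chosen paths. They lie in $[1/3,2/3]$ for static splits and in $[1/2,2/3]$ for adaptive splits. Our results do not cover routing on longer paths, and the reduction for Theorem 5 is randomized.
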